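# The Minimax Delay for Detecting Small Low-Rank Changes in Weighted and Directed Graph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a stream of weighted, possibly directed graphs on $N$ nodes, whose edges are independent and have unknown distributions. After $n$ graphs, these distributions undergo a bounded dot-product perturbation of fixed rank, which may leave the mean adjacency matrix unchanged. We determine the minimax detection delay, including its leading constant. The worst case is over the nominal distributions and the latent vectors of the perturbation. The result is asymptotic in $N$. It assumes that the change is small enough for the delay to diverge, that $\log n=o(N)$, and that the false alarm probability $\alpha$ vanishes with $\log(1/\alpha)=O(N)$. An explicit matrix variational problem defines a critical number of graphs $k^*$. If $n/k^*$ has a limit above one, the minimax delay is $(1+o(1))\,nk^*/(n-k^*)$. If the limit is below one, some changes are never detected, with probability tending to one. A single polynomial-time detector attains the optimal delay without knowing the weight distributions or the rank, size and shape of the change. It combines sequential ranks with spectral embeddings of a matrix-valued transform, and its false alarm guarantee holds for every $N$.

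**Index Terms—** Online change-point detection, random dot product graphs, weighted networks, sequential ranks, minimax delay.

## I. Introduction

Online change-point detection (CPD) asks for an alarm soon after the law of a data stream changes, subject to a limit on false alarms. In fixed dimension the best delay is classical. To first order, it is the logarithm of the false alarm constraint divided by a Kullback–Leibler (KL) divergence [1]. Large graphs are different, because the change involves an unknown vector at every node and the nominal law must also be learned.

Marenco et al. [2] proposed an online detector for random dot product graphs (RDPGs). They also introduced a nonparametric weighted model in which every moment of an edge weight is a dot product. Their work leaves three questions open. What is the best possible delay? Which changes does a finite training set hide from every detector? How should one monitor moments beyond the first? We answer the three together for small changes of fixed rank.

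### A. Relation to prior work on online CPD and low-rank detection

The detector in [2] monitors the mean adjacency matrix, and its delay is predicted by an approximation. Yu et al. [3] prove delay bounds for Bernoulli graphs, up to unspecified constants and logarithmic factors. Chen [4] gives a nonparametric detector based on nearest neighbors. Spectral embeddings of entrywise transforms of the weights are studied in [5], [6]. These works do not identify an optimal delay constant.

Sharp results are available for related batch problems. Perry et al. [7] show that an entrywise transform followed by principal component analysis attains the detection threshold in certain rank-one models with known noise. Operators like our (3) govern generalized Kesten–Stigum thresholds [8], [9]. The limiting mutual information of Gaussian low-rank models is computed in [10]–[12], and our converse uses [12]. Message passing for such models is analyzed in [13]. Our spectral step is closest to the diagonally corrected matrices of [14], [15]. In these works the observation model is known.

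We also use established sequential tools: ranks and conformal martingales [16], [17], and likelihood ratios with nonanticipating estimates [18]. The relation between information and estimation error [19] motivates the way we combine them.

### B. Paper outline and contributions

Section II specifies the model and the asymptotic regime. Under those assumptions, Section III states our main result, a formula for the minimax delay with matching upper and lower bounds. It accounts jointly for the false alarm level, the amount of nominal data and the whole weight distribution. It also shows that, when nominal data are plentiful, knowing the distributions and the shape of the change gives no first-order advantage. Unlimited computation gives none either.

Section IV constructs and analyzes the detector. The main step shows that a bounded number of eigenvectors of a block matrix nearly span an estimate that gathers evidence at the optimal rate. Section V discusses limitations, and the Appendix contains the remaining proofs.

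## II. Preliminaries and Problem Statement

### A. Dot-product changes of the weight distributions

Let $\mathcal P$ be the set of pairs $e=(i,j)$, with $i<j$ for undirected graphs and $i\ne j$ for digraphs. The real weights $A_e[s]$, $e\in\mathcal P$, $s\ge1$, are independent. A missing edge has weight zero. The law of $A_e[s]$ is $F_e$ for $s\le n$ and $G_e\ll F_e$ for $s>n$. Thus $n$ counts the training graphs together with the nominal graphs seen during monitoring.

We describe the change on the quantile scale, writing
$$
\frac{dG_e}{dF_e}\big(F_e^{-1}(u)\big)=1+\varepsilon h_e(u),\qquad 0<u<1. \tag{1}
$$
Each node has a deterministic covariate $z_i\in[0,1)^d$ that is available to the detector. It may encode a nominal latent position or a block label, and it is constant if no such information is available.

The shape of the change is a fixed $r\times r$ matrix function $\Psi(z,z',u)$, which we call its *signature*. Write $\Psi_e(u)=\Psi(z_i,z_j,u)$. All limits are as $N\to\infty$, with $d$, $r$, $\Psi$ and a probability measure $\pi$ on $[0,1)^d$ fixed.

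**(A1)** For every half-open dyadic cube $a$, the fraction of nodes with $z_i\in a$ tends to $\pi_a:=\pi(a)$. The signature is bounded and measurable, satisfies $\int\Psi\,du=0$, and is not zero $\pi\otimes\pi\otimes du$-almost everywhere. The map $(z,z')\mapsto\Psi(z,z',\cdot)$ is continuous from $[0,1]^{2d}$ to $L^2(du)$. For undirected graphs, $\Psi(z',z,u)=\Psi(z,z',u)^\top$.

**(A2)** There are vectors $x_i\in\mathbb R^r$ such that $\max_i\|x_i\|+\max_e\|h_e\|_\infty=O(1)$ and, for every dyadic cube $a$,
$$
\frac1N\sum_{z_i\in a}x_ix_i^\top\to\pi_aI,\qquad
\frac1{N^2}\sum_{e}\big\|h_e-x_i^\top\Psi_ex_j\big\|_{L^2}^2\to0 . \tag{2}
$$

We call a sequence of changes satisfying (A2) *admissible*. If $h_e=x_i^\top\Psi_ex_j$, the $l$-th moment of the weight, when it exists, changes by
$$
\varepsilon\,x_i^\top\Big(\int F_e^{-1}(u)^l\,\Psi_e(u)\,du\Big)x_j .
$$
Each moment thus receives its own dot-product term, as in the weighted model of [2]. For digraphs, $x_i$ stacks the outgoing and incoming vectors of node $i$.

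**Example 1.** Consider unweighted graphs with edge probabilities $p=p(z_i,z_j)$, for a continuous function with values in $(0,1)$. This includes RDPGs whose probabilities stay away from $0$ and $1$. If $r$ new latent dimensions appear, the probabilities become $p+\varepsilon x_i^\top x_j$. The signature is
$$
\Psi=\frac{\mathbf 1\{u>1-p\}-p}{p(1-p)}\,I .
$$
Constant $p$, $r=1$ and $x_i=\pm1$ give the emergence of two communities, the running example of [2].

### B. Problem statement

A detector is a possibly randomized stopping time $T$. If there is no change, we require $\mathbb P(T<\infty)\le\alpha$ whatever the laws $F_e$. We seek the smallest delay within which every admissible change is detected with probability tending to one, in the following regime.

**(A3)** $N\varepsilon^2\to0$, $\;N\varepsilon^2n\to\mu\in(0,\infty]$, $\;\log n=o(N)$, $\;\alpha\to0$, and $N^{-1}\log(1/\alpha)\to c\in[0,\infty)$.

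The natural unit of time is $1/(N\varepsilon^2)$ graphs. The first condition makes this unit large, and $\mu$ is the length of the nominal history in this unit.

## III. Change Detectability and Optimal Delay

### A. A variational formula

For $r\times r$ matrix functions of $z$, let $\langle V,V'\rangle=\int\operatorname{tr}(V^\top V')\,d\pi$. For undirected graphs define
$$
(\mathcal TV)(z)=\iint\Psi(z,z',u)\,V(z')\,\Psi(z,z',u)^\top\,du\,\pi(dz'). \tag{3}
$$
For digraphs, add the same integral with $\Psi(z',z,u)^\top$ in place of $\Psi(z,z',u)$.

The operator $\mathcal T$ is self-adjoint and preserves positive semidefiniteness. Hence $\langle Q,\mathcal TQ\rangle$ is nondecreasing in $Q\succeq0$.

For $0\preceq Q\prec I$ let $g(Q)=\frac12[\operatorname{tr}Q+\log\det(I-Q)]$. This function is concave, $g(0)=0$, and $g(Q)\le-\|Q\|_F^2/4$. Set
$$
\Phi(t)=\sup_{0\preceq Q(\cdot)\prec I}\Big\{\frac t4\langle Q,\mathcal TQ\rangle+\int g(Q)\,d\pi\Big\}. \tag{4}
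$$
On $t\geq 0$, the function $\Phi$ is finite, convex, nondecreasing and unbounded, with $\Phi(0)=0$. Define
$$
t_c=\inf\{t:\Phi(t)>c\},\qquad
\tau^*=\begin{cases}(1/t_c-1/\mu)^{-1},&\mu>t_c,\\ \infty,&\mu\le t_c.\end{cases} \tag{5}
$$

### B. Main results

**Theorem 1.** *Let $T$ be the alarm time of Algorithm 1, whose only inputs are $\alpha$, the covariates and the stream.*

*(a) For every $N$ and all laws $F_e$, if there is no change then $\mathbb P(T<\infty)\le\alpha$.*

*(b) Under (A1)–(A3), for every finite $\tau>\tau^*$,*
$$
\mathbb P\Big(n<T\le n+\frac{\tau}{N\varepsilon^2}\Big)\to1 .
$$

Call reference laws $F^\circ_e$ *compatible* if $\Psi_e(u)$ is a function of $(F_e^\circ)^{-1}(u)$. All continuous laws are compatible, and so are the Bernoulli laws of Example 1.

**Theorem 2.** *Assume (A1) and (A3), and let $F^\circ$ be compatible. Let $T_N$ be stopping times with $\mathbb P(T_N<\infty)\le\alpha$ when all graphs follow $F^\circ$. They may depend on $F^\circ,\Psi,\varepsilon$ and $n$.*

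*(a) For every $\tau\in(0,\tau^*)$, some admissible change has $\mathbb P(T_N\le n+\tau/(N\varepsilon^2))\to0$.*

*(b) If $\mu<t_c$, some admissible change has $\mathbb P(T_N<\infty)\to0$.*

*(c) If $\tau<t_c$, the change in (a) can be chosen with $F=F^\circ$.*

Put $k^*=t_c/(N\varepsilon^2)$. When $\mu>t_c$, the two theorems give
$$
\text{minimax delay}=(1+o(1))\,\frac{nk^*}{n-k^*}.
$$
When $n\gg k^*$, part (c) shows that Algorithm 1 is as fast as a detector that is told everything except the latent vectors.

**Remark 1 (Meaning of optimality).** The worst case is over all latent vectors allowed by (A2). Further knowledge of these vectors can permit faster detection. In parts (a) and (b) of Theorem 2, the nominal law is itself a rank-$r$ perturbation of $F^\circ$. If such nominal laws are excluded in advance, only part (c) applies.

The two ends of the delay curve have simple forms.

**Proposition 1.** *Under (A1), let $\lambda=\sup_V\langle V,\mathcal TV\rangle/\langle V,V\rangle$. Then $t_0=1/\lambda$, and $t_c/c\to4/\langle I,\mathcal TI\rangle$ as $c\to\infty$.*

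*Proof.* Use the singular value decomposition to write $V=BD^\top$, with $BB^\top=(VV^\top)^{1/2}$ and $DD^\top=(V^\top V)^{1/2}$. With primes denoting evaluation at $z'$,
$$
2\operatorname{tr}(V^\top\Psi V'\Psi^\top)\le\|B^\top\Psi B'\|_F^2+\|D^\top\Psi D'\|_F^2 .
$$
Both $BB^\top$ and $DD^\top$ have the same norm as $V$. Integrating shows that the supremum defining $\lambda$ can be restricted to $V\succeq0$, and by truncation to bounded $V$.

If $t\lambda>1$, a small multiple of such a $V$ makes (4) positive. If $t\lambda\le1$, the bound on $g$ gives $\Phi(t)=0$. Finally, monotonicity and the choices $Q=\kappa I$ with $\kappa\uparrow1$ give $\Phi(t)/t\to\langle I,\mathcal TI\rangle/4$. ∎

The KL divergence per graph is $(1+o(1))N^2\varepsilon^2\langle I,\mathcal TI\rangle/4$. The classical formula is therefore recovered for large $c$. For $c=0$, the delay is set by a spectral threshold that does not involve $\alpha$.

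**Example 2.** In Example 1, take undirected graphs, constant $p$ and $r=1$. Solving (4) gives $k^*=\theta\,p(1-p)/(N\varepsilon^2)$, where $\theta\ge1$ solves
$$
\tfrac14(\theta-1/\theta)-\tfrac12\log\theta=c .
$$

**Example 3.** Take undirected graphs with uniform nominal weights. Let $\Psi=\sum_l\phi_l(u)E_l$, where the $E_l$ form an orthonormal basis of the symmetric $r\times r$ matrices and the $\phi_l$ are distinct orthonormal Legendre polynomials of degree at least two. The mean adjacency matrix does not change. Here $\mathcal TV=(\operatorname{tr}(V)I+V^\top)/2$, so $t_0=2/(r+1)$.

A scalar transform $f$ of unit variance has signal matrix $\int f\Psi\,du$, whose norm is at most one. The usual threshold for an outlying eigenvalue [20] is then $t\ge1$. Using the moments jointly lowers this threshold by the factor $(r+1)/2$.

## IV. Online Change-Point Detection

### A. Algorithmic framework

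**Sequential ranks.** Attach an independent uniform tag to every weight, and use the tags to break ties. Let $R_e[s]$ be the rank of $A_e[s]$ among $A_e[1],\dots,A_e[s]$. With a further independent uniform variable $\zeta'_e[s]$, set
$$
U_e[s]=(R_e[s]-\zeta'_e[s])/s .
$$
The detector uses the weights only through these values.

**Designs.** A *design* consists of the following rational data:

- an $\hat r\times\hat r$ matrix function $\hat\Psi$, constant on the cells of a dyadic grid in $(z,z',u)$, with $\int\hat\Psi\,du=0$;
- symmetric $\hat r\times\hat r$ matrix functions $\Lambda_1,\dots,\Lambda_J$, constant on the $K$ cells of the grid in $z$;
- a number $\eta\in(0,1/2]$.

Put $q=K\hat r^2$ and $\mathcal N=\{\gamma\in(\eta/q)\mathbb Z^q:\|\gamma\|\le\hat r+1\}$. Encode each design by listing its data in binary. We use the designs that have at most $\log_2N-1$ bits and satisfy $|\mathcal N|\le N$ and $2\sup\|\hat\Psi\|\le\eta^2\sqrt N$. There are at most $N$ of them, and each fixed design is used for all large $N$.

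**Experts.** An *expert* consists of a design, a candidate change time $n'\ge1$, and an integer $1\le b\le n'$. For $s>n'$ put
$$
a_s=\frac{n'}{\sqrt{s(s-1)}},\qquad\hat\varepsilon=(Nb)^{-1/2}.
$$
Then $a_s\le1$ and $\sum_{n'<s'\le s}a_{s'}^2=n'(s-n')/s$. *Stage* $\ell$ consists of the times $s$ at which this sum lies in $((\ell-1)b,\ell b]$. Define
$$
Y_e^{(\ell)}=\hat\varepsilon\sum_{s\in\text{stage }\ell}a_s\hat\Psi_e(U_e[s]).
$$
Form the $N\hat r\times N\hat r$ matrix with $Y^{(1)}_e+\dots+Y_e^{(\ell)}$ in block $e\in\mathcal P$ and zeros elsewhere. Adding its transpose gives a symmetric matrix $H^{(\ell)}$.

At the end of stage $\ell\le J$, compute $q$ leading orthonormal eigenvectors of
$$
H^{(\ell)}-\operatorname{diag}\big(\Lambda_\ell(z_1),\dots,\Lambda_\ell(z_N)\big). \tag{6}
$$
For each $\gamma\in\mathcal N$, combine them with coefficients $\sqrt N\gamma$ to obtain a vector $v=(v_1,\dots,v_N)$. Replace by zero each block $v_i$ whose norm exceeds $1/\eta$. This gives a list $\mathcal V_\ell$ of candidate embeddings, which are tested during the next stage.

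The expert's statistic is
$$
\mathcal E[s]=\prod_{\ell=1}^J\frac1{|\mathcal N|}\sum_{v\in\mathcal V_\ell}\ \prod_{\substack{s'\le s\\ s'\in\text{stage }\ell+1}}\ \prod_{e}\Big(1+\hat\varepsilon a_{s'}\,v_i^\top\hat\Psi_e(U_e[s'])\,v_j\Big). \tag{7}
$$
A stage that has not begun contributes the factor one.

**Algorithm 1 (Online CPD by ranks and block embeddings).** At each time $s\geq 2$:

1. Acquire the new graph and compute the values $U_e[s]$.
2. Start all experts with $n'=s-1$.
3. Update (7) for every expert, computing $\mathcal V_\ell$ whenever a stage $\ell\le J$ ends.
4. Raise the alarm if some expert has $\mathcal E[s]\ge Nn'^2(n'+1)/\alpha$.

**Remark 2 (Computational complexity).** At time $s$ there are at most $Ns^2$ experts. The number of arithmetic operations, and the number and size of the eigendecompositions, are polynomial in $N$ and $s$. Unlike the method of [2], the algorithm stores past weights. It is designed to attain the limit (5), and we do not claim that it is practical at moderate $N$.

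### B. Analysis under the null hypothesis

*Proof of Theorem 1(a).* The sequential ranks of an i.i.d. sequence without ties are independent and uniform. Without a change, all the $U_e[s]$ are therefore i.i.d. uniform on $(0,1)$.

Each innermost factor in (7) is at least $1/2$ and has conditional mean one. Hence $\mathcal E$ is a positive martingale of mean one in the filtration of the ranks. Ville's inequality and a union bound give a false alarm probability of at most
$$
\sum_{n'\ge1}Nn'\cdot\frac{\alpha}{Nn'^2(n'+1)}=\alpha.\qquad∎
$$

### C. Delay analysis

By (A1), for each $\delta\in(0,1)$ there is a rational dyadic step signature $\hat\Psi$ with the following properties:

- it is centered in $u$, has the symmetry in (A1) when required, and is bounded by $\sup\|\Psi\|+1$;
- it vanishes if $z$ or $z'$ lies in a cell of zero $\pi$-mass;
- for all other $(z,z')$, it is within $\delta$ of $\Psi$ in $L^2(du)$.

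We call it a *$\delta$-approximation*, and write $\hat{\mathcal T}$ and $\hat\Phi$ for the associated objects.

In this subsection and Appendix B, constants $C$ depend on $\Psi$, $J$ and the bounds in (A2), but not on $\delta$, $\eta$ or $\hat\Psi$. The symbols $O$ and $o$ refer to $N\to\infty$ with the design fixed. With $\|V\|_1=\int\|V\|_F\,d\pi$,
$$
|\langle V,\hat{\mathcal T}V'\rangle|\le C\|V\|_1\|V'\|_1,\qquad
|\langle V,(\mathcal T-\hat{\mathcal T})V\rangle|\le C\delta\|V\|_1^2 . \tag{8}
$$
In particular, $|\Phi(t)-\hat\Phi(t)|\le Ct\delta$. By concavity of $g$, the supremum defining $\hat\Phi$ can be restricted to $Q$ that are constant on cells. It is attained, since $g\to-\infty$ when an eigenvalue tends to one.

For block vectors $v,w$, let $M(v,w)$ equal $(N\pi_a)^{-1}\sum_{z_i\in a}v_iw_i^\top$ on each cell $a$ of positive mass. If the blocks are bounded, expanding the sum gives
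$$
\sum_e\int(v_i^\top\hat\Psi_ev_j)(w_i^\top\hat\Psi_ew_j)\,du=\frac{N^2}2\big\langle M(v,w),\hat{\mathcal T}M(v,w)\big\rangle+O(N). \tag{9}
$$
The error comes from the terms $i=j$. The rate at which a candidate $v$ gathers evidence will be
$$
\mathcal G(v)=\tfrac12\big\langle M(v,x),\hat{\mathcal T}M(v,x)\big\rangle-\tfrac14\big\langle M(v,v),\hat{\mathcal T}M(v,v)\big\rangle .
$$

The next two lemmas assume (A1)–(A3). They concern an expert with $n'=n$, $N\varepsilon^2b\to1$ and $J+1<\mu$. Let $\mathcal F_\ell$ be generated by the values $U_e[s]$ in stages $1,\dots,\ell$.

**Lemma 1.** *Let $B_e=N^{-1}\int\hat\Psi_eh_e\,du$ and $\Sigma_e=N^{-1}\int\hat\Psi_e^{\otimes2}du$. For $\ell,\ell'\le J+1$:*

*(a) Uniformly in $e$, we have $\mathbb EY_e^{(\ell)}=O(1/N)$, $\mathbb E\|Y_e^{(\ell)}\|^p=O(N^{-p/2})$ for each $p\geq 1$, and $\mathbb E[Y_e^{(\ell)}\otimes Y_e^{(\ell')}]=\mathbf 1\{\ell=\ell'\}\Sigma_e+o(1/N)$.*

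*(b) $\sum_e\|\mathbb EY_e^{(\ell)}-B_e\|^2=o(1)$ and $\sum_e\|\mathbb E[Y_e^{(\ell)}\mid\mathcal F_{\ell-1}]-B_e\|^2=o_P(1)$.*

*(c) $\sum_e\big\|\hat\varepsilon^2\sum_{s\in\text{stage }\ell}a_s^2\hat\Psi_e(U_e[s])^{\otimes2}-\Sigma_e\big\|=o_P(N)$.*

**Lemma 2.** *Let $\eta$ be rational and sufficiently small, and let $\hat\Psi$ be an $\eta^2$-approximation. For $\ell\le J$, let $Q_\ell$ be a maximizer for $\hat\Phi(\ell)$ that is constant on cells. There is a rational $\Lambda_\ell$ such that, with probability tending to one,*
$$
\max_{v\in\mathcal V_\ell}\mathcal G(v)\ge\tfrac14\langle Q_\ell,\hat{\mathcal T}Q_\ell\rangle-C\eta^{1/4}.
$$

*Proof of Theorem 1(b).* Replacing $(\varepsilon,h,\Psi)$ by $(\varepsilon/\kappa,\kappa h,\kappa\Psi)$ leaves the stream unchanged and divides $t_c$, $\mu$ and $\tau$ by $\kappa^2$. Since $\tau>\tau^*$, we may therefore assume that
$$
t_c<J<J+1<(1/\tau+1/\mu)^{-1}
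$$
for an integer $J$. Consider the expert with $n'=n$, $b=\lfloor1/(N\varepsilon^2)\rfloor$ and the design of Lemma 2. For large $N$ it is in use, and its stage $J+1$ ends before time $n+\tau/(N\varepsilon^2)$.

Let $v$ maximize $\mathcal G$ on $\mathcal V_\ell$. It is $\mathcal F_\ell$-measurable, with $\|v_i\|\le1/\eta$ and $\|v\|\le(r+1)\sqrt N$. For $|y|\le1/2$ we have $\log(1+y)\ge y-(\frac12+|y|)y^2$. By Lemma 1(c) and (9), the logarithm of the product for $v$ in stage $\ell+1$ is at least
$$
\sum_ev_i^\top Y_e^{(\ell+1)}v_j-\frac N4\big\langle M(v,v),\hat{\mathcal T}M(v,v)\big\rangle-o_P(N).
$$

The edges are independent given $\mathcal F_\ell$. By Lemma 1(a), the first sum is within $O_P(\sqrt N)$ of its conditional mean. By Lemma 1(b) and Cauchy–Schwarz, it equals $\sum_ev_i^\top B_ev_j+o_P(N)$. Replacing $h_e$ by $x_i^\top\hat\Psi_ex_j$ changes this by at most $C\eta^2N+o(N)$. By (9), the logarithm is therefore at least $N(\mathcal G(v)-C\eta^2)-o_P(N)$.

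Using $Q_\ell$ as a trial function at time $\ell-1$ gives
$$
\hat\Phi(\ell)-\hat\Phi(\ell-1)\le\tfrac14\langle Q_\ell,\hat{\mathcal T}Q_\ell\rangle .
$$
The averages in (7) cost at most $J\log|\mathcal N|=O(1)$. Summing over $\ell$ and applying Lemma 2, at the end of stage $J+1$ we have
$$
N^{-1}\log\mathcal E\ge\Phi(J)-C\eta^{1/4}-o_P(1).
$$
Choose $\eta$ so that $\Phi(J)-C\eta^{1/4}>c$. The logarithm of the alarm threshold is $cN+o(N)$, so the threshold is reached with probability tending to one. Finally, $\mathbb P(T\le n)\le\alpha\to0$ by part (a). ∎

## V. Conclusions and Future Work

Under (A1)–(A3), formula (5) gives the minimax delay for a low-rank change in the weight distributions of a graph stream. It also gives the length of nominal history below which some changes cannot be detected. A detector based on ranks and eigenvectors attains this delay without knowing the model.

The analysis requires independent edges, fixed rank and a fixed bounded signature. The last condition excludes graphs of vanishing density. Natural next steps are to relax these assumptions, to obtain useful bounds at finite $N$, and to replace the search over designs by a practical estimate of the signature.

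## Appendix

### A. Proof of Lemma 1

Fix a pair $e$ and omit it from the notation. Let $\zeta_s$ be the tag of $A[s]$, and put $\xi_s=F(A[s]-)+\zeta_sF(\{A[s]\})$. Almost surely, the $\xi_s$ are ordered like the tagged weights. They are uniform for $s\le n$ and, by (1), have density $1+\varepsilon h$ afterwards. Here $\mathbb E_0$ and $\|\cdot\|_p$ refer to the law under which all the $\xi_s$ are uniform.

**Products of densities.** Let $L^\circ=\prod_s(1+\varepsilon_sh(\xi_s))$, where $h$ is bounded and centered and $\sum_s\varepsilon_s^2=O(1/N)$. For each real $p$, $\mathbb E_0(L^\circ)^p=\prod_s(1+O(\varepsilon_s^2))=O(1)$. Burkholder's inequality for the martingale of partial products then gives, for each $p\ge1$,
$$
\|L^\circ-1\|_p=O(N^{-1/2}),\qquad\|1/L^\circ\|_p=O(1). \tag{10}
$$

**Density of the ranks.** Let stage $J+1$ end at time $n+k$. Since $J+1<\mu$, we have $k\varepsilon^2=O(1/N)$. Take $\varepsilon_s=\varepsilon$ for $n<s\le n+k$ and zero otherwise. The density of $U=(U[n+1],\dots,U[n+k])$ is $L=\mathbb E_0[L^\circ\mid U]$, and it also satisfies (10).

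Put $X=\sum_{s=n+1}^{n+k}h(\xi_s)$. By orthogonality, $\|L^\circ-1-\varepsilon X\|_2=O(1/N)$. We compare
$$
D=\mathbb E_0[X\mid U]\qquad\text{with}\qquad D'=\sum_{s=n+1}^{n+k}a_sh(U[s]).
$$
Let $\sigma^2=\sum a_s^2=nk/(n+k)$, so that $\|D'\|_2^2=\sigma^2\|h\|_2^2$. The ranks are independent of the unordered sample. We may thus subtract $\frac k{n+k}\sum_{s\le n+k}h(\xi_s)$ from $X$ without changing $D$. This gives $\|D\|_2^2\le\sigma^2\|h\|_2^2$.

Let $\chi_s(h)=\mathbb E_0[h(U[s])h(\xi_s)]$. The variable $U[s]$ is independent of $\sum_{s'\le s}h(\xi_{s'})$. By exchangeability, $\mathbb E_0[h(U[s])h(\xi_{s'})]=-\chi_s(h)/(s-1)$ for $s'<s$. For $s'>s$ this expectation is zero. Hence
$$
\mathbb E_0[h(U[s])X]=\frac n{s-1}\chi_s(h)=a_s\chi_s(h)\,(1+O(1/n)).
$$
It follows that
$$
\|D-D'\|_2^2\le2\sigma^2\big(\omega_n(h)+O(1/n)\big),\qquad \omega_n(h)=\sup_{s>n}\big|\chi_s(h)-\|h\|_2^2\big| .
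$$

Since $U[s]-\xi_s\to0$ in probability, $\omega_n(h)\to0$ for continuous $h$. The functions $\omega_n$ are equi-Lipschitz on bounded subsets of $L^2$, so they tend to zero uniformly on compact subsets. The functions $x_i^\top\Psi_ex_j$ lie in one compact set, and $n\to\infty$ by (A3). By (2), the average of $\omega_n(h_e)$ over $e$ tends to zero. Therefore
$$
L_e=1+\varepsilon\sum_sa_sh_e(U_e[s])+\rho_e,\qquad\sum_e\|\rho_e\|_2^2=o(N). \tag{11}
$$

**The stage statistics.** In each stage $\sum a_s^2=b+O(1)$. Also $b\to\infty$ and $\hat\varepsilon/\varepsilon\to1$. Under $\mathbb E_0$, the matrix $Y=Y_e^{(\ell)}$ is a sum of independent bounded centered terms, so (a) holds. Each summand in (c) has $L^2$ norm $O(N^{-1}b^{-1/2})$. Cauchy–Schwarz and (10) transfer (a) and (c) to the true law.

By (11), $\mathbb E_0[YL\mid\mathcal F_{\ell-1}]=B_e+\Delta_e$, where
$$
\mathbb E_0\|\Delta_e\|^2\le o(N^{-2})+O(1/N)\,\|\rho_e\|_2^2 .
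$$
Here we used conditional Cauchy–Schwarz and the independence of $Y$ from $\mathcal F_{\ell-1}$ under $\mathbb E_0$. Taking expectations and summing over $e$ proves the first part of (b).

The true conditional mean is $(B_e+\Delta_e)/L'$, where $L'=\mathbb E_0[L\mid\mathcal F_{\ell-1}]$. By (10) with $p=6$, the event $L'<1/2$ has probability $O(N^{-3})$. With probability tending to one, it occurs for no pair. On its complement, the squared error has expectation at most
$$
4\mathbb E_0\|\Delta_e\|^2+4\|B_e\|^2\,\|L'-1\|_2^2 .
$$
These bounds sum to $o(1)$. ∎

### B. Proof of Lemma 2

Write $Q=Q_\ell$, $\Gamma=I-Q$, $\mathcal A=\ell\hat{\mathcal T}$ and $H=H^{(\ell)}$. Take $Q=0$ on cells of zero mass. We identify a matrix function of $z$ with the block-diagonal matrix of its values at the $z_i$.

**Step 1: Stationarity.** The gradient in (4) is proportional to $P=\mathcal AQ+I-\Gamma^{-1}$. Optimality under the constraint $Q\succeq0$ gives $P\preceq0$ and $PQ=0$. Thus $P$ is supported on $\ker Q$, where it equals the compression of $\mathcal AQ\succeq0$. Hence $P=0$, that is,
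$$
\Gamma^{-1}=I+\mathcal AQ . \tag{12}
$$

**Step 2: Signal and noise.** Let $W=H-\mathbb EH$. Define a symmetric matrix $S$ by
$$
(Sv)_i=(\mathcal AM(v,x))(z_i)\,x_i .
$$
Its rank is at most $q=Kr^2$. By Lemma 1(b) and (2), $\|\mathbb EH-S\|_F\le C\eta^2+o(1)$.

The blocks $W_{ij}$, $i<j$, are independent and centered, with $p$-th moments $O(N^{-p/2})$. By Lemma 1(a), for $Z$ constant on cells,
$$
\|\mathbb E[WZW]-\mathcal AZ\|=o(1). \tag{13}
$$

We use the following consequence of the sharp matrix concentration theorem of Brailovskaya and van Handel [21] and of Lehner's formula [22].

> Let $W$ be a symmetric matrix of size $O(N)$ that is a sum of independent centered symmetric matrices of norm $O(N^{-1/4})$. Suppose that $\|\mathbb EW^2\|=O(1)$ and that the covariance matrix of the entries of $W$ has norm $O(1/N)$. For deterministic symmetric $\Lambda$ and $Z\succ0$,
> $$\lambda_{\max}(W-\Lambda)\le\lambda_{\max}\big(Z^{-1}+\mathbb E[WZW]-\Lambda\big)+o_P(1).$$

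This applies after truncating the blocks at $N^{-1/4}$ and recentering. By the moment bounds, doing so changes $W$ by $o_P(1)$ and the left side of (13) by $o(1)$. Choose
$$
Z=I-Q/2,\qquad\Lambda=I+\mathcal AI+(\eta I-Q^2/4)_+ ,
$$
where $(\cdot)_+$ is the positive part. By (12),
$$
Z^{-1}+\mathcal AZ-I-\mathcal AI=-\tfrac14Q^2(I-Q/2)^{-1}(I-Q)^{-1}\preceq-Q^2/4 .
$$
Consequently $\lambda_{\max}(W-\Lambda)\le-\eta+o_P(1)$.

Let $\Lambda_\ell$ be rational and within $\eta^2$ of $\Lambda$. By Weyl's inequality, for small $\eta$ and with probability tending to one,
$$
\lambda_{q+1}(H-\Lambda_\ell)\le-\eta/2, \tag{14}
$$
where eigenvalues are in decreasing order.

**Step 3: An approximate eigenvector.** We use sums over self-avoiding paths, as in [23]. Set $w^{(0)}=Qx$. For $p\ge1$, set
$$
w_i^{(p)}=\sum\Gamma(z_i)W_{ii_1}\Gamma(z_{i_1})W_{i_1i_2}\cdots\Gamma(z_{i_{p-1}})W_{i_{p-1}i_p}\,Q(z_{i_p})x_{i_p},
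$$
where the sum is over $i_1,\dots,i_p$ such that $i,i_1,\dots,i_p$ are distinct. Let $\mathcal SZ=\Gamma(\mathcal AZ)\Gamma$. We claim that, in probability,
$$
M(w^{(p)},x)\to\mathbf 1\{p=0\}Q,\qquad M(w^{(p)},w^{(p')})\to\mathbf 1\{p=p'\}\,\mathcal S^p(Q^2). \tag{15}
$$

Two self-avoiding paths from the same node have the same edges only if they coincide. Independence, Lemma 1(a) and (2) therefore give the stated limits for the means.

A nonzero term in the variance of the second quantity involves four paths whose union is connected and uses every edge at least twice. The union has at most $p+p'+1$ vertices, and the term is $O(N^{-2-p-p'})$. The variance is thus $O(1/N)$. The same count with $p'=0$ handles the first quantity, which proves (15).

Next, with $w^{(-1)}=0$ and the error measured in Euclidean norm, we claim that
$$
Ww^{(p)}=\Gamma^{-1}w^{(p+1)}+(\mathcal A\Gamma)\,w^{(p-1)}+o_P(\sqrt N). \tag{16}
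$$
Expand $(Ww^{(p)})_i$ into walks of length $p+1$ from $i$. The walks that never return to $i$ give the first term. Those that return at the second step give
$$
\Big(\sum_jW_{ij}\Gamma(z_j)W_{ji}\Big)w_i^{(p-1)},
$$
less the walks that visit $j$ again. The bracket converges in probability to $(\mathcal A\Gamma)(z_i)$, uniformly in $i$, by (13), a fourth-moment bound and a union bound.

Every remaining or subtracted walk contains a cycle or uses an edge three times. Consider the second moment of their sum. A contributing pair of walks uses each edge at least twice and has weight $O(N^{-p-1})$. It can have $p+1$ vertices besides $i$ only if its union is a tree with each edge used exactly twice, and this is excluded. The second moment is therefore $O(1/N)$ for each $i$, which proves (16).

By (12), $\mathcal SQ=Q-Q^2\preceq\vartheta Q$ for some $\vartheta<1$. Since $\mathcal S$ preserves order, $\mathcal S^p(Q^2)\to0$. Moreover,
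$$
\sum_{p\le p_0}\mathcal S^p(Q^2)=Q-\mathcal S^{p_0+1}Q\preceq Q .
$$
Let $v^*=\sum_{p\le p_0}w^{(p)}$. By (15), $M(v^*,x)\to Q$, and $M(v^*,v^*)$ tends to a limit between $0$ and $Q$. Hence
$$
\|v^*\|^2\le(r+o_P(1))N,\qquad\mathcal G(v^*)\ge\tfrac14\langle Q,\hat{\mathcal T}Q\rangle-o_P(1). \tag{17}
$$

Now sum (16) over $p\le p_0$. By (12), $\Gamma^{-1}+\mathcal A\Gamma=I+\mathcal AI$ and $\Gamma^{-1}Q=\mathcal AQ$. Also $Sv^*=(\mathcal AQ)x+o_P(\sqrt N)$. This yields
$$
(W+S-I-\mathcal AI)v^*=\Gamma^{-1}w^{(p_0+1)}-(\mathcal A\Gamma)w^{(p_0)}+o_P(\sqrt N).
$$
For a large fixed $p_0$, the right side has norm at most $\eta^2\sqrt N$ with probability tending to one. In addition,
$$
N^{-1}\|(\eta I-Q^2/4)_+v^*\|^2\le\int\operatorname{tr}\big[(\eta I-Q^2/4)_+^2Q\big]d\pi+o_P(1)\le2r\eta^{5/2}+o_P(1).
$$
Thus $\|(H-\Lambda_\ell)v^*\|\le C\eta^{5/4}\sqrt N$ with probability tending to one.

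**Step 4: Rounding.** By (14), $v^*$ is within $C\eta^{1/4}\sqrt N$ of the span of the leading $q$ eigenvectors of (6). By (17), the same bound holds for its distance to one of the grid vectors, before truncation. Since $\|M(v,w)\|_1\le\|v\|\|w\|/N$, inequality (8) shows that passing to this vector changes $\mathcal G$ by at most $C\eta^{1/4}$.

Deleting the blocks of norm above $1/\eta$ changes $M(v,x)$ by at most $C\eta\|v\|^2/N$ in $\|\cdot\|_1$. It can only decrease $M(v,v)$. Hence it lowers $\mathcal G$ by at most $C\eta$. Together with (17), this proves the lemma. ∎

### C. Proof of Theorem 2

**Step 1: A prior on changes.** Let all coordinates of all the $x_i$ be i.i.d., each a sum of $D$ independent signs divided by $\sqrt D$. Denote their joint law by $\nu$. The integer $D$ is chosen below. By the law of large numbers and a diagonal argument, there are sets $\mathcal X_N$ with $\nu(\mathcal X_N)\to1$ on which the first limit in (2) holds uniformly, for each cube.

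Put $h_e^x=x_i^\top\Psi_ex_j$ and $k=\lfloor\tau/(N\varepsilon^2)\rfloor$. Choose $\beta=k/(n+k)$ for part (a), $\beta=1$ and $k=\infty$ for part (b), and $\beta=0$ for part (c). Generate $A_e[s]=(F_e^\circ)^{-1}(\xi_e[s])$, where the $\xi_e[s]$ are independent with densities $1+\varepsilon_sh_e^x$ and
$$
\varepsilon_s=-\beta\varepsilon\quad(s\le n),\qquad\varepsilon_s=(1-\beta)\varepsilon\quad(s>n).
$$

Let $\varphi_e$ be the distribution function of the density $1-\beta\varepsilon h^x_e$. By compatibility, (1) holds with
$$
h_e=\frac{h_e^x}{1-\beta\varepsilon h_e^x}\circ\varphi_e^{-1}.
$$
The derivative of $\varphi_e$ tends uniformly to one, and the $h_e^x$ lie in a compact subset of $L^2$. Thus $h_e-h_e^x\to0$ in $L^2$, uniformly in $e$ and $x$. Every sequence $x\in\mathcal X_N$ therefore gives an admissible change.

In each of the three parts, $t_N:=N\sum_{s\le n+k}\varepsilon_s^2$ tends to a limit $t<t_c$. The limits are $(1/\tau+1/\mu)^{-1}$, $\mu$ and $\tau$, respectively.

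Let $\mathbb P_x$ be the law of the $\xi_e[s]$. Let $\mathbb P_0$ make them all uniform, so that all graphs follow $F^\circ$. Define
$$
L_e(x)=\prod_{s\le n+k}\big(1+\varepsilon_sh_e^x(\xi_e[s])\big),\qquad\mathcal Z=\int\prod_eL_e(x)\,\nu(dx).
$$
Each $L_e(x)$ satisfies (10), and
$$
\mathbb E_0[L_e(x)L_e(x')]=\prod_{s\le n+k}\Big(1+\varepsilon_s^2\int h_e^xh_e^{x'}du\Big). \tag{18}
$$
Let $\Omega$ be the event of an alarm at a finite time not exceeding $n+k$. Then $\mathbb P_0(\Omega)\le\alpha$. It suffices to prove that $\int_{\mathcal X_N}\mathbb P_x(\Omega)\,\nu(dx)\to0$.

**Step 2: The case $c=0$.** We use a conditional second moment, as in [7]. Take $D=1$. By Proposition 1, there is $p>1$ with $pt\lambda<1$.

Fix $x\in\mathcal X_N$ and a $\delta$-approximation. By (9) and (18), the logarithm of $\prod_e\mathbb E_0[L_e(x)L_e(x')]$ is at most
$$
\tfrac12t_NN\big\langle M(x',x),\hat{\mathcal T}M(x',x)\big\rangle+\Delta(x')+O(1).
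$$
Here $\Delta$ is a quadratic form in the signs $x'$. It has no diagonal terms, and its squared coefficients sum to at most $C\delta^2+o(1)$.

Write the first term as $\frac12x'^\top S'x'$. The symmetric matrix $S'$ has rank at most $Kr^2$. By (2),
$$
N\langle M(v,x),M(v,x)\rangle\le(1+o(1))\|v\|^2\quad\text{for all }v .
$$
Together with (8), this gives $\lambda_{\max}(S')\le t(\lambda+C\delta)+o(1)$. For small $\delta$, Gaussian linearization and the bound $\cosh y\le e^{y^2/2}$ give
$$
\mathbb E_{x'}\exp(p\,x'^\top S'x'/2)\le\det(I-pS'_+)^{-1/2}=O(1).
$$
By Bonami's inequality, $\|\Delta\|_m\le m\|\Delta\|_2$ for $m\ge2$. Hence $\mathbb E_{x'}\exp(p\Delta/(p-1))=O(1)$ for small $\delta$.

Hölder's inequality now shows that $\int_{\mathcal X_N}\prod_eL_e(x)\,\nu(dx)$ has bounded second moment under $\mathbb P_0$. By Cauchy–Schwarz, $\int_{\mathcal X_N}\mathbb P_x(\Omega)\,\nu(dx)=O(\sqrt\alpha)\to0$.

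**Step 3: Concentration when $c>0$.** Let $\bar{\mathbb P}=\int\mathbb P_x\,\nu(dx)$. Removing the factor $L_e$ from the integral defining $\mathcal Z$ divides it by an average $\bar L_e$ of the $L_e(x')$. The weights of this average do not depend on the data on $e$.

By Jensen's inequality, $\bar L_e$ satisfies (10), conditionally on the other pairs. Since $0\le y-1-\log y\le(y-1)^2/y$, Hölder's inequality gives $\mathbb E_x\log^2\bar L_e=O(1/N)$. Conditionally on the other pairs, it also gives
$$
\mathbb E_x\log\bar L_e=\mathbb E_0[(L_e(x)-1)\log\bar L_e]+\mathbb E_0[\log\bar L_e-\bar L_e+1]=O(1/N).
$$

By the Efron–Stein inequality, $\operatorname{Var}_x(\log\mathcal Z)=O(N)$. Removing the pairs incident to node $i$ one at a time changes $\mathbb E_x\log\mathcal Z$ by $O(1)$ in total, and the result does not depend on $x_i$. A second application of Efron–Stein, now to $x$, shows that $\log\mathcal Z$ has variance $O(N)$ under $\bar{\mathbb P}$.

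Its mean is the divergence $\mathcal D=\mathbb E_0[\mathcal Z\log\mathcal Z]$. We show below that
$$
\limsup\mathcal D/N<c . \tag{19}
$$
For $c'$ strictly between the two sides, this gives
$$
\bar{\mathbb P}(\Omega)\le\bar{\mathbb P}(\log\mathcal Z>c'N)+\alpha e^{c'N}\to0,
$$
as required.

**Step 4: Choice of the prior.** Convexity gives $\Phi(t)<c$. Choose $\kappa\in(0,1)$ with $\Phi(t/(1-\kappa)^2)+\kappa<c$.

For a random vector $y$ with $\mathbb Eyy^\top=I$ and a matrix $R\succeq0$, let $\psi_y(R)$ be the KL divergence of $R^{1/2}y+\omega$ from $\omega$, where $\omega$ is an independent standard Gaussian vector. It equals $\frac12\operatorname{tr}R$ minus the mutual information between $y$ and $R^{1/2}y+\omega$. Put
$$
g_D(Q)=\inf_{R\succeq0}\big\{\psi_{x_1}(R)-\tfrac12\operatorname{tr}(RQ)\big\}.
$$
Then $g_D(Q)=-\infty$ unless $Q\preceq I$. We claim that, for large $D$,
$$
g_D(Q)\le g((1-\kappa)Q)+\kappa\qquad(0\preceq Q\preceq I). \tag{20}
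$$

For Gaussian $y$, $\psi_y(R)=\frac12[\operatorname{tr}R-\log\det(I+R)]$. With $Q'=(1-\kappa)Q$, the choice $R=Q'(I-Q')^{-1}$ then gives a value of at most $g(Q')$. By compactness, finitely many matrices $R$ serve for all $Q$, with an error of $\kappa/2$. The central limit theorem and lower semicontinuity of mutual information give (20). Fix such a $D$.

**Step 5: Comparison with a Gaussian model.** We use a replacement argument, as in [24]. Take a $\delta$-approximation with $K$ cells and an integer $K_0\ge K/\delta$. Put $N_0=\lfloor N/K_0\rfloor$. In each cell $a$ of positive mass, select $\lceil K_0\pi_a\rceil-1$ disjoint groups of $N_0$ nodes. This is possible for large $N$, and it leaves out at most $(\delta+o(1))N$ nodes.

Expand $\hat\Psi(z_i,z_j,\cdot)=\sum_lB_{ijl}\phi_l$ in a finite orthonormal system. For every ordered pair of grouped nodes and every $l$, observe
$$
\sqrt{\frac{\varsigma t}{K_0N_0}}\;x_i^\top B_{ijl}\,x_j
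$$
in independent standard Gaussian noise. Here $\varsigma=1/2$ for undirected graphs and $\varsigma=1$ for digraphs. Let $\mathcal D_G$ be the divergence of these observations, mixed over $\nu$, from pure noise. Dropping the observations with $i=j$ can only decrease it.

Let $L'_e(x)$ be the likelihood ratio of the Gaussian observations belonging to $e$, with $L'_e=1$ if there are none. It satisfies (10). For grouped nodes,
$$
\mathbb E_0[L'_e(x)L'_e(x')]=1+\frac tN\int(x_i^\top\hat\Psi_ex_j)(x_i'^\top\hat\Psi_ex'_j)\,du+o(1/N). \tag{21}
$$

Replace the $L_e$ by the $L'_e$ one at a time. Write $\mathcal Z=\mathcal Z_{-e}\bar L_e$ as in Step 3. Given the other pairs, the $\mathbb P_0$-mean of $\mathcal Z\log\mathcal Z$ is
$$
\mathcal Z_{-e}\log\mathcal Z_{-e}+\mathcal Z_{-e}\,\mathbb E_0[\bar L_e\log\bar L_e].
$$
The inequality $|y\log y-(y-1)-\frac12(y-1)^2|\le|y-1|^3$ gives
$$
\mathbb E_0[\bar L_e\log\bar L_e]=\tfrac12(\mathbb E_0\bar L_e^2-1)+O(N^{-3/2}).
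$$
The second moment is an average of (18) before the replacement, and the same average of its Gaussian counterpart after it. By (21), the two differ by at most $C\delta/N+o(1/N)$ for grouped nodes. For other pairs they differ by at most $C/N$. Since $\mathbb E_0\mathcal Z_{-e}=1$,
$$
\mathcal D\le\mathcal D_G+C\delta N+o(N), \tag{22}
$$
where $C$ depends on $D$, $t$ and $\Psi$, but not on $\delta$.

**Step 6: The Gaussian divergence.** We use the following case of the main theorem of Chen, Mourrat and Xia [12].

> Let $y_1,\dots,y_{N_0}$ be i.i.d. bounded vectors with a fixed law and $\mathbb Ey_1y_1^\top=I$. Let $B_1,\dots,B_L$ be fixed matrices. Observe all $N_0^{-1/2}y_i^\top B_ly_j$ in independent standard Gaussian noise. The divergence of the observations from pure noise, divided by $N_0$, converges to
> $$\sup_{Q\succeq0}\inf_{R\succeq0}\Big\{\tfrac12\sum_l\operatorname{tr}(B_l^\top QB_lQ)-\tfrac12\operatorname{tr}(RQ)+\psi_{y_1}(R)\Big\}.$$

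Apply it with $y_i$ stacking the vectors of the $i$-th members of all the groups. Each observation involves one pair of groups. The first term therefore depends only on the diagonal blocks $Q_m$ of $Q$, one for each group $m$. Restricting $R$ to block-diagonal matrices gives
$$
\limsup\frac{\mathcal D_G}N\le\sup_{0\preceq Q_m\preceq I}\Big\{\frac t4\langle\bar Q,\hat{\mathcal T}\bar Q\rangle+\frac1{K_0}\sum_mg_D(Q_m)\Big\},
$$
where $\bar Q=(K_0\pi_a)^{-1}\sum_{m\text{ in }a}Q_m$ on cell $a$.

Cell $a$ contains fewer than $K_0\pi_a$ groups. By (20), concavity of $g$ and $g(0)=0$, the second term is at most $\int g((1-\kappa)\bar Q)\,d\pi+\kappa$. The supremum is thus at most $\hat\Phi(t/(1-\kappa)^2)+\kappa$. With (8) and (22),
$$
\limsup\mathcal D/N\le\Phi\big(t/(1-\kappa)^2\big)+\kappa+C\delta .
$$
Taking $\delta$ small proves (19), and with it the theorem. ∎

## References

[1] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

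[2] B. Marenco, P. Bermolen, M. Fiori, F. Larroca, and G. Mateos, "Online change point detection for weighted and directed random dot product graphs," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 8, 2022.

[3] Y. Yu, O. H. Madrid Padilla, D. Wang, and A. Rinaldo, "Optimal network online change point localisation," arXiv:2101.05477, 2021.

[4] H. Chen, "Sequential change-point detection based on nearest neighbors," *Ann. Statist.*, vol. 47, 2019.

[5] I. Gallagher, A. Jones, A. Bertiger, C. E. Priebe, and P. Rubin-Delanchy, "Spectral embedding of weighted graphs," *J. Amer. Statist. Assoc.*, vol. 119, 2024.

[6] B. Marenco, P. Bermolen, M. Fiori, F. Larroca, and G. Mateos, "Weighted random dot product graphs," *Electron. J. Statist.*, vol. 20, 2026.

[7] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.

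[8] S. Liu, S. Mohanty, and P. Raghavendra, "On statistical inference when fixed points of belief propagation are unstable," in *Proc. FOCS*, 2021.

[9] D. Kunisky, "Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models," in *Proc. COLT*, 2025.

[10] M. Lelarge and L. Miolane, "Fundamental limits of symmetric low-rank matrix estimation," *Probab. Theory Related Fields*, vol. 173, 2019.

[11] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[12] H.-B. Chen, J.-C. Mourrat, and J. Xia, "Statistical inference of finite-rank tensors," *Ann. H. Lebesgue*, vol. 5, 2022.

[13] R. Rossetti and G. Reeves, "Approximate message passing for the matrix tensor product model," arXiv:2306.15580, 2023.

[14] P. Mergny, J. Ko, and F. Krzakala, "Spectral phase transition and optimal PCA in block-structured spiked models," in *Proc. ICML*, 2024.

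[15] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel, "Matrix concentration inequalities and free probability II. Two-sided bounds and applications," arXiv:2406.11453, 2024.

[16] L. Gordon and M. Pollak, "An efficient sequential nonparametric scheme for detecting a change of distribution," *Ann. Statist.*, vol. 22, 1994.

[17] V. Vovk, "Testing randomness online," *Statist. Sci.*, vol. 36, 2021.

[18] G. Lorden and M. Pollak, "Nonanticipating estimation applied to sequential analysis and changepoint detection," *Ann. Statist.*, vol. 33, 2005.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[20] D. Féral and S. Péché, "The largest eigenvalue of rank one deformation of large Wigner matrices," *Comm. Math. Phys.*, vol. 272, 2007.

[21] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, vol. 34, 2024.

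[22] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, vol. 121, 1999.

[23] S. B. Hopkins and D. Steurer, "Efficient Bayesian estimation from few samples: Community detection and related problems," in *Proc. FOCS*, 2017.

[24] F. Krzakala, J. Xu, and L. Zdeborová, "Mutual information in rank-one matrix estimation," in *Proc. IEEE Inf. Theory Workshop*, 2016.
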